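# Shallow RNNs Without Stability: Matching Finite-Memory RNNs on Noisy Independent and Hidden Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow RNNs replace one long recurrence by short computations on bricks of the input. Known general guarantees for such replacements either assume well-behaved dynamics or use a state exponentially larger than that of the original RNN. We show that neither is needed for average-case approximation on independent input frames. For every RNN with $s$ bits of state and bounded output, there is an $L$-layer network that only adds up features over bricks and uses $\tilde O(sL^3)$ bits of memory. It approximates the RNN in mean square nearly as well as the best sum of functions of $L$ frames.

As a consequence, consider any binary label of a signal observed through noise, where the frames are independent or follow a hidden Markov model with probabilities bounded below. Then every RNN is matched, up to accuracy $\epsilon$, by a network with nearly linear memory and with depth independent of the RNN and of the window length $T$. The hidden Markov case also uses a front end that reads $O(\log T)$ neighboring frames. For stationary models of this kind, a randomized classifier with the same accuracy handles sliding windows in $s^{O(1)}T^{1-\Omega(1)}$ amortized operations per frame, using polynomial memory.

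These are existence results. The weights depend on position, and the cost of the per-frame maps in the $L$-layer network is not bounded.

## 1 Introduction

We study time-series classification on a window of $T$ frames. An RNN needs little memory for this task, but it takes $T$ sequential steps, and it repeats them whenever the window slides.

Dennis et al. [1] proposed ShaRNN, which processes short *bricks* of the window independently and then combines their summaries. Their experiments show little or no loss of accuracy at a comparable model size. Their explanation is a Taylor expansion in the hidden state. It requires small high-order derivatives, uses summaries that grow exponentially with the order, and gives an error bound that grows with $T$. Some assumption is unavoidable, since shallow models cannot follow long chains of pointers [10, 11]. We show that the assumption can be placed entirely on the data.

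**Brick networks.** We use a multi-layer relative of ShaRNN in which each brick computes a sum. Our main theorem says that, on independent frames, $L$ such layers capture all interactions of up to $L$ frames in any finite-memory RNN. The memory grows only by a factor polynomial in $L$ and logarithmic in the other parameters. The RNN may be chaotic, discontinuous, or an arbitrary automaton with $2^s$ states.

**Accuracy.** Observation noise makes high-order interactions nearly useless for predicting the label. In the two data models that we study, shallow networks therefore match every RNN, including RNNs that they cannot approximate.

Our contributions are as follows.

- For independent frames, $L$ layers with $\tilde O(sL^3)$ bits of memory nearly attain the best order-$L$ approximation of any bounded $s$-bit RNN (Theorem 1).
- If every symbol also has probability bounded below, one linear recurrence of dimension $O(s^{L-1})$ does the same, for fixed $L$ and fixed additive error. The dimension does not depend on $T$, and its exponent is optimal (Theorem 2). The recurrence can be run on sliding windows at a cost per frame sublinear in $T$ (Theorem 3).
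- For noisy independent frames, and for hidden Markov models with probabilities bounded below, bounded depth matches the accuracy of every RNN on every labeling rule (Theorem 4). In the independent case the dependence of depth on the noise rate is optimal (Theorem 5).

Unlike ShaRNN, our models do not share weights across positions. In a brick network we count layers and working memory and allow arbitrary per-frame maps, as do the lower bounds of [10]. We do not address training, and we report no experiments.

## 2 Related Work

**Well-behaved dynamics.** Miller and Hardt [2] truncate contractive RNNs, and [1] extends their argument to higher Taylor order. Gonzalez et al. [3] relate the speed of parallel Newton methods to the Lyapunov exponent. Boyd and Chua [4] approximate fading-memory systems by Volterra series. Gu et al. [5] interpret stacked linear layers as Picard iterates, an idea that we also use. Heo et al. [6] show that error falls quickly with depth when the target is a linear state-space model on a sufficiently short interval. We make no assumption on the transition maps.

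**Arbitrary automata.** Liu et al. [7] simulate any automaton by $O(\log T)$ transformer layers, and solvable automata by a number of layers independent of $T$. Their widths grow at least linearly with the number of states, and so exponentially with $s$. Their simulations are exact, whereas ours hold on average. Worst-case separations between recurrent and parallel models appear in [8, 9, 10]. Theorem 4 shows that at a fixed noise level in our data models, a bounded number of layers reduces any resulting accuracy gap to $\epsilon$.

**Streaming and sketching.** Streaming algorithms can be turned into mergeable summaries for symmetric functions [12], and into linear sketches for turnstile problems [13]. Both results use invariance under reordering the stream. Our functions may depend on order arbitrarily.

**Tools.** The brick layout is Fenwick's [14], which is also used in log-linear attention [15]. Combining random projection with Lipschitz extension goes back to Johnson and Lindenstrauss [16]. Theorem 2 combines a tensor-train sweep [18], the shrinking step of Frequent Directions [19], and a hypercontractive bound on short messages in the style of [20]. Theorem 3 evaluates polynomials in batches by rectangular matrix multiplication, as in [23]. Theorem 4 uses coupling from the past [24]. Theorem 5 adapts the standard pointer-chasing argument [10, 11].

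## 3 Problem Formulation and Proposed Method

A window is $x=(x_1,\dots,x_T)$, where $T\ge2$ and the frames lie in finite alphabets of any size. An *$s$-bit RNN*, for an integer $s\ge1$, computes

$$h_t=R_t(h_{t-1},x_t),\qquad f(x)=F(h_T)\in\mathbb R,$$

where $h_0$ is fixed and each $h_t$ takes at most $2^s$ values. The maps $R_t$ and $F$ are arbitrary, so every finite-precision LSTM or GRU is included. The RNN is *bounded* if $|f|\le1$.

Suppose the frames are independent, and let $\|\cdot\|$ be the $L^2$ norm. Every function has an orthogonal Hoeffding decomposition $f=\sum_{S\subseteq[T]}f_S$ [21, Chapter 8]. Here $f_S$ depends only on the frames in $S$ and has mean zero in each of them. We call $|S|$ the *order* of $f_S$ and write

$$f^{\le L}=\sum_{|S|\le L}f_S,\qquad \tau_L(f)=\|f-f^{\le L}\|.$$

Thus $\tau_L(f)$ is the distance from $f$ to the sums of functions of $L$ frames. Such a sum may have $\binom TL$ terms and need not be computable in small memory.

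Robust classifiers have small $\tau_L$. Suppose $f$ takes values $\pm1$, and resampling each frame with probability $\delta$ changes $f$ with probability $\nu$. Then $2\nu=\sum_S(1-(1-\delta)^{|S|})\|f_S\|^2$, so $\tau_L(f)^2\le4\nu$ whenever $L\ge1/\delta$.

### 3.1 Brick networks

For $b\in[T]$, let $k(b)$ be the largest power of two dividing $b$. Define a brick and the interval that follows it by

$$B_b=(b-k(b),\,b],\qquad N_b=(b,\,b+k(b)].$$

For $t\in[T+1]$, let $A(t)=\{b:t\in N_b\}$. The bricks indexed by $A(t)$ partition the frames before $t$.

An *$L$-layer brick network* computes, for each layer $\ell$ and brick $b$, an integer vector

$$Y_b^\ell=\sum_{u\in B_b}\phi^\ell_{b,u}\Big(x_u,\ (Y_c^j)_{j<\ell,\ c\in A(u)}\Big).$$

Its output is a function of $(Y_c^j)_{j\le L,\,c\in A(T+1)}$. Within a layer, all terms can be evaluated in parallel.

The network can also be run from left to right, with one register for each layer and brick size. The register is cleared at the start of $B_b$, accumulates during $B_b$, and holds its value during $N_b$. Each layer is therefore a diagonal linear RNN whose gates are fixed zeros and ones. The *memory* of the network is the total size of these registers in bits, each being large enough for its terms and partial sums.

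### 3.2 Linear ShaRNN

A *linear ShaRNN of dimension $r$* computes $z_t=M_t(x_t)z_{t-1}\in\mathbb R^r$ from a fixed $z_0$, and outputs a linear function of $z_T$. It has the two-level form of [1] for every brick size: the lower level multiplies the matrices within each brick, and the upper level applies these products to the state.

We say that it has *order $L$* if every entry of every product of consecutive matrices is a sum of functions of at most $L$ frames.

## 4 Analysis

Our main result converts interaction order into depth.

**Theorem 1.** *Let the frames be independent, and let $f$ be a bounded $s$-bit RNN. For every $L\ge1$ and $\eta,\epsilon\in(0,1]$, there is an $L$-layer brick network $g$ with $|g|\le1$ and*

$$\|f-g\|\le(1+\eta)\,\tau_L(f)+\epsilon,$$

*whose memory is*

$$O\!\left(\frac{sL^3}{\eta^2}\,\log T\,\log\frac{sLT}{\eta\epsilon}\right).$$

All proofs are in Appendix A. The idea is to represent a hidden state by the function of future frames that it determines. In this representation, every RNN preserves distances in mean square, whatever its original dynamics. The change across a brick is a vector in a very large space, but it takes at most $2^{2s}$ values. It can therefore be accumulated in a sketch with $O(sL^2/\eta^2)$ coordinates and decoded with almost no amplification of error. Centering the decoded vectors makes the errors of successive bricks orthogonal, which keeps the total error independent of $T$.

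The maps in Theorem 1 may be expensive to evaluate. For fixed $L$, the next result bounds the arithmetic cost as well.

**Theorem 2.** *Let the frames be independent, with every symbol having probability at least $\alpha$. For every $s$-bit RNN $f$, $L\ge1$ and $\epsilon>0$, there is a linear ShaRNN $g$ of order $L$ and dimension at most $1+L\lceil4s^{L-1}\alpha^{-L}\epsilon^{-2}\rceil$ such that*

$$\|f-g\|^2\le\tau_L(f)^2+\epsilon^2\|f\|^2.$$

*For fixed $L\ge2$ and $\epsilon<1$, dimension $\Omega(s^{L-1})$ is necessary in the worst case, even for uniform bits.*

**Streaming.** The authors of [1] ask whether sliding windows can be handled with $o(T)$ work per frame. They reuse brick summaries by sharing weights. Bounded order permits reuse even when the weights depend on position.

**Theorem 3.** *Fix $L$ and a finite alphabet. After preprocessing its weights, a linear ShaRNN of order $L$ and dimension $r$ can be evaluated on every length-$T$ window of a stream with $O(r^2T^{1-1/(6L)})$ amortized arithmetic operations per frame. Each output is produced before the next frame is read.*

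This algorithm uses fast matrix multiplication and stores $O(r^2T^2)$ numbers, so it is not suited to tiny devices.

## 5 Accuracy on Noisy Data

A task consists of a clean signal $Z=(Z_1,\dots,Z_T)$, observed frames $X=(X_1,\dots,X_T)$, and a label $y\in\{\pm1\}$. The label may depend on the whole of $Z$ in any way, and it is conditionally independent of $X$ given $Z$. We consider two models, both with finite alphabets.

**(a) Independent frames with noise $\delta$.** The pairs $(Z_t,X_t)$ are independent, and every function $\varphi$ satisfies

$$\operatorname{Var}\mathbb E[\varphi(Z_t)\mid X_t]\le(1-\delta)\operatorname{Var}\varphi(Z_t).$$

This holds, for example, when the sensor drops each frame with probability $\delta$.

**(b) $\kappa$-regular hidden Markov model.** The signal is a Markov chain, and each $X_t$ is emitted independently from $Z_t$. All initial, transition and emission probabilities are at least $\kappa$. They may vary with $t$.

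A *front end of radius $D$* replaces each frame by a function of the frames within distance $D$ of it in the window. The notation $\tilde O$ hides logarithms of $s$, $L$, $T$ and $1/\epsilon$.

**Theorem 4.** *Let $f$ be any $s$-bit RNN with outputs $\pm1$, and let $\epsilon\in(0,1/2]$. In each model there is an $L$-layer brick network with memory $\tilde O(sL^3/\epsilon^2)$ whose accuracy is at least that of $f$ minus $\epsilon$, with the following parameters.*

- *In model (a), $L=O(\delta^{-1}\epsilon^{-1}\log(1/\epsilon))$.*
- *In model (b), $L=O(\kappa^{-8}\epsilon^{-2}\log(1/\epsilon))$, and the network has a front end of radius $O(\kappa^{-1}\log(T/\epsilon))$.*

*If model (b) is time-homogeneous and stationary, a randomized classifier has the same guarantee on each sliding window, using $O(s^{2L-2}T^{1-1/(6L)})$ amortized operations per frame. The constant in this last bound depends on $\kappa$ and $\epsilon$.*

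The depth in these results is needed.

**Theorem 5.** *For all $L\ge1$ and $n\ge2$, there is a $\lceil\log_2n\rceil$-bit RNN $f$ with outputs $\pm1$, on $L+1$ uniform independent frames, with the following properties. Let $g$ be any $L$-layer brick network with memory $C\ge1$.*

1. *We have $\|f-g\|^2\ge1-2L\sqrt{C/n}$.*
2. *Let $Z$ be uniform, let $y=f(Z)$, and form $X$ by resampling each frame with probability $\delta$. Then $f$ has accuracy at least $\frac12+\frac12(1-\delta)^{L+1}$. If $g$ has outputs $\pm1$, its accuracy is at most $\frac12+\frac32L\sqrt{C/n}$.*

So, with memory subexponential in $s$, the factor $1+\eta$ in Theorem 1 cannot be replaced by a constant below one. Likewise, for small $\epsilon$ and $\delta$, model (a) requires $\Omega(\delta^{-1}\log(1/\epsilon))$ layers. This matches Theorem 4 in $\delta$ and leaves a gap of $1/\epsilon$.

## A Proofs

### A.1 Proof of Theorem 1

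**Step 1: bricks.** Write $b^-=b-k(b)$. The set $A(t)$ consists of the nonzero numbers obtained from $t-1$ by zeroing some number of its lowest binary digits. This gives three facts.

- **(B1)** The bricks $B_b$ with $b\in A(t)$ partition $(0,t-1]$. Hence, for fixed $u$, the sets $N_b\cap[T]$ with $u\in B_b$ are disjoint.
- **(B2)** If $t\in N_b$, then $A(t)\supseteq A(b+1)=A(b^-+1)\cup\{b\}$.
- **(B3)** If $u\in B_b$ and $c\in A(u)$, then $c\in A(b^-+1)$ or $B_c\subset B_b$.

By (B3) and induction on $\ell$, every $Y_c^\ell$ with $B_c\subseteq B_b$ is determined by the frames in $B_b$ and the sums $(Y_a^j)_{j<\ell,\,a\in A(b^-+1)}$. Independence of the frames now gives a fourth fact.

- **(B4)** For any map $K$, the conditional mean $\mathbb E[K(Y_b^\ell)\mid x_{\le b^-}]$ is a function of $(Y_a^j)_{j<\ell,\,a\in A(b^-+1)}$.

**Step 2: an exact recursion.** Let $\tilde x$ be an independent copy of $x$. Let $H$ be the finite-dimensional space $L^2(\tilde x)$, with norm $|\cdot|$ and Hoeffding projections $\Pi_S$. Define the random vector

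$$\Phi_t=f(x_{\le t},\tilde x_{>t})\in H.$$

It is determined by $h_t$ and has norm at most one. For $i\ge1$, define the orthogonal projections

$$P_t^i=\sum_{|S|=i,\ \min S=t}\Pi_S,\qquad Q_b^i=\sum_{t\in N_b\cap[T]}P_t^i.$$

For $i\ge0$, let $J_t^iv$ be the function $P_t^{i+1}v$ with $x_t$ substituted for $\tilde x_t$. For fixed $v\in H$,

$$\mathbb E_{x_t}J_t^iv=0,\qquad \mathbb E_{x_t}|J_t^iv|^2=|P_t^{i+1}v|^2. \tag{1}$$

The function $f_S(x_{\le t},\tilde x_{>t})$ lies in the range of $\Pi_{S\setminus[t]}$. Therefore

$$w_t^i:=J_t^i\Phi_{t-1}=\sum_{S\ni t,\ |S\setminus[t]|=i}f_S(x_{\le t},\tilde x_{>t}).$$

A set with more than $i$ elements has exactly one element that is followed by exactly $i$ others. Identifying constant functions with scalars, we obtain

$$f=\mathbb Ef+\sum_tw_t^0,\qquad \sum_t\mathbb E|w_t^L|^2=\tau_L(f)^2. \tag{2}$$

Next,

$$\Phi_u-\Phi_{u-1}=\sum_{S\ni u}\big[f_S(x_{\le u},\tilde x_{>u})-f_S(x_{<u},\tilde x_{\ge u})\big].$$

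If $u\in B_b$, then $Q_b^i$ annihilates the subtracted terms, because their first variable is $\tilde x_u$ and $u\notin N_b$. Hence, for $i\ge1$,

$$W_b^i:=Q_b^i(\Phi_b-\Phi_{b^-})=\sum_{u\in B_b}Q_b^iw_u^i. \tag{3}$$

The first expression shows that $W_b^i$ takes at most $2^{2s}$ values, all of norm at most 2. The second shows that $\mathbb E[W_b^i\mid x_{\le b^-}]=0$.

Finally, $J_t^i=J_t^iQ_b^{i+1}$ for $b\in A(t)$. Telescoping $\Phi_{t-1}$ over the partition in (B1) gives

$$w_t^i=J_t^i\Big(\Phi_0+\sum_{b\in A(t)}W_b^{i+1}\Big). \tag{4}$$

**Step 3: the invariant.** We construct estimates $\hat W_b^i\in H$ for $i=L,L-1,\dots,1$, with three properties:

- $\hat W_b^i$ is a function of $(Y_c^j)_{j\le L-i,\ c\in A(b+1)}$;
- $|\hat W_b^i|\le4$;
- $\mathbb E[\hat W_b^i\mid x_{\le b^-}]=0$.

Put $e_i^2=\sum_b\mathbb E|\hat W_b^i-W_b^i|^2$. Start with $\hat W_b^L=0$. The terms in (3) are martingale differences, so (B1) and (2) give $e_L\le\tau_L(f)$.

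Given the estimates at level $i+1$, define

$$\hat w_t^i=J_t^i\Big(\Phi_0+\sum_{b\in A(t)}\hat W_b^{i+1}\Big).$$

By (B2), layer $L-i$ can compute this vector at position $t$. By (1), it is a martingale difference with $\mathbb E|\hat w_t^i|^2\le(5T)^2$.

The bricks indexed by $A(t)$ are disjoint. The error of each depends only on frames up to its end, and has mean zero given the frames before it. The cross terms therefore vanish, and (1) and (4) give

$$\sum_t\mathbb E|\hat w_t^i-w_t^i|^2=\sum_t\sum_{b\in A(t)}\mathbb E\big|P_t^{i+1}(\hat W_b^{i+1}-W_b^{i+1})\big|^2\le e_{i+1}^2. \tag{5}$$

For $i\ge1$, let $V_b=\sum_{u\in B_b}Q_b^i\hat w_u^i$. Martingale orthogonality, (B1) and (5) give

$$\sum_b\mathbb E|V_b-W_b^i|^2=\sum_u\sum_{b:\,u\in B_b}\mathbb E|Q_b^i(\hat w_u^i-w_u^i)|^2\le e_{i+1}^2. \tag{6}$$

**Step 4: sketching.** Put $\theta=\eta/(2L)$ and $m=\lceil16s/\theta^2\rceil$. For each $b$ there is a linear map $G:H\to\mathbb R^m$ such that

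1. $|G(w-w')|^2\ge(1-\theta)|w-w'|^2$ for all possible values $w,w'$ of $W_b^i$;
2. $\mathbb E|G(V_b-W_b^i)|^2\le(1+\theta)\,\mathbb E|V_b-W_b^i|^2$;
3. $\mathbb E|GV_b|^2\le4\,\mathbb E|V_b|^2$.

To see this, keep the earlier layers fixed and give $G$ independent $N(0,1/m)$ entries. By the chi-square lower tail, condition 1 fails with probability at most $2^{4s}e^{-m\theta^2/4}<0.3$. In condition 2, the ratio of the two expectations, when defined, is a convex combination of $\chi_m^2/m$ variables. It has mean 1 and variance at most $2/m$, so the condition fails with probability at most $1/8$. By Markov's inequality, condition 3 fails with probability at most $1/4$. These bounds sum to less than one, so we may fix a suitable $G$.

By condition 1, the map $Gw\mapsto w$ on the possible values is $(1-\theta)^{-1/2}$-Lipschitz. Kirszbraun's theorem [17] says that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend our map, compose it with projection onto the ball of radius 2, and call the result $K_b:\mathbb R^m\to H$.

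Since $K_b(GW_b^i)=W_b^i$, condition 2 gives

$$\mathbb E|K_b(GV_b)-W_b^i|^2\le c^2\,\mathbb E|V_b-W_b^i|^2,\qquad c^2=\frac{1+\theta}{1-\theta}. \tag{7}$$

**Step 5: rounding and centering.** Let $M=\lceil84L\sqrt m\,T^2/\epsilon\rceil$. To define $\phi_{b,u}^{L-i}$, clip each coordinate of $GQ_b^i\hat w_u^i$ to $[-M,M]$, multiply it by $M$, and round to an integer. Then set

$$\hat W_b^i=K_b(Y_b^{L-i}/M)-\mathbb E\big[K_b(Y_b^{L-i}/M)\mid x_{\le b^-}\big].$$

The three properties of Step 3 hold, the first by (B4) and (B2). Centering does not increase the mean square error, because $W_b^i$ is already centered.

If no coordinate is clipped, then $|Y_b^{L-i}/M-GV_b|\le T\sqrt m/M$. By martingale orthogonality and condition 3, the probability of any clipping in $B_b$ is at most

$$M^{-2}\sum_{u\in B_b}\mathbb E|GQ_b^i\hat w_u^i|^2=M^{-2}\,\mathbb E|GV_b|^2\le100T^3/M^2.$$

The map $K_b$ is $\sqrt2$-Lipschitz and bounded by 2. So the root mean square distance between $K_b(Y_b^{L-i}/M)$ and $K_b(GV_b)$ is at most $42\sqrt m\,T^{3/2}/M$. Combining this over the $T$ bricks with (6) and (7) gives

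$$e_i\le c\,e_{i+1}+\frac{\epsilon}{2L}.$$

**Step 6: the output.** Layer $L$ sums the scalars $\hat w_u^0$, clipped, scaled and rounded in the same way. Let $g$ be

$$\mathbb Ef+\frac1M\sum_{b\in A(T+1)}Y_b^L,$$

clipped to $[-1,1]$. If the terms were summed exactly, (2) and (5) would bound the error by $e_1$. Clipping and rounding the terms add at most $T/M+10T^{3/2}/M\le\epsilon/(2L)$. Hence

$$\|f-g\|\le c^L\big(\tau_L(f)+\epsilon/2\big).$$

Since $\theta\le1/2$, we have $c^L\le e^{1.1\theta L}=e^{0.55\eta}\le1+\eta$, which proves the error bound. There are $O(L\log T)$ registers, each holding $m$ integers of magnitude at most $TM^2$. This gives the stated memory. ∎

### A.2 Proof of Theorem 2

We use the following form of hypercontractivity [21, Theorem 10.21]. If all symbols have probability at least $\alpha$, and $p$ has order at most $j$, then $\|p\|_q\le((q-1)/\alpha)^{j/2}\|p\|$ for $q\ge2$.

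**Lemma 1.** *If $h$ takes at most $2^s$ values and $p_1,p_2,\dots$ are orthonormal functions of order at most $j$, then $\sum_i\|\mathbb E[p_i\mid h]\|^2\le4(s/\alpha)^j$.*

*Proof.* Take $q=s+1$. For an event $E$, the sum $\sum_i\mathbb E[p_i\mid E]^2$ is the maximum of $\mathbb E[p\mid E]^2$ over unit vectors $p$ in the span. By Hölder's inequality, it is at most $\Pr(E)^{-2/q}(s/\alpha)^j$. Average over the level sets $E$ of $h$, using $\sum_E\Pr(E)^{1-2/q}\le2^{2s/q}\le4$. ∎

**A backward sweep.** Put $\Lambda=4(s/\alpha)^{L-1}$ and $r_0=\lceil\Lambda/(\alpha\epsilon^2)\rceil$. Let $\mathcal F_t^i$ be the space of functions of $x_{>t}$ of order exactly $i$. Choose an orthonormal basis $1,\chi_{t,1},\chi_{t,2},\dots$ of the functions of $x_t$. It has at most $1/\alpha$ elements, and for $i\ge1$,

$$\mathcal F_{t-1}^i=\mathcal F_t^i\oplus\bigoplus_{j\ge1}\chi_{t,j}\,\mathcal F_t^{i-1}. \tag{8}$$

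For $t=T,\dots,0$ and $0\le i\le L$, we construct linear maps $C_t^i$ on $\mathcal F_t^i$ with norm at most one and at most $r_0$ rows. The map $C_t^0$ is always the identity on constants. For $i\ge1$ the space $\mathcal F_T^i$ is zero.

Let $\Psi_t^i$ be the result of applying $C_t^i$ to the order-$i$ part of $f(x_{\le t},\cdot)$. This is a vector-valued function of $h_t$, and hence of $x_{\le t}$. We track

$$a_t=\sum_i\|\Psi_t^i\|^2,\qquad b_t=\sum_i\big\|(\Psi_t^i)^{\le L-i}\big\|^2.$$

Initially $a_T=\|f\|^2$ and $b_T=\|f^{\le L}\|^2$.

To pass from $t$ to $t-1$, first apply $C_t^i$ and copies of $C_t^{i-1}$ to the summands of (8). This gives a map of norm at most one with at most $r_0/\alpha$ rows. Its output is

$$\Big(\mathbb E_{x_t}\Psi_t^i,\ \big(\mathbb E_{x_t}[\chi_{t,j}\Psi_t^{i-1}]\big)_{j\ge1}\Big).$$

By Parseval's identity, this operation preserves $b$ and does not increase $a$. The only terms omitted are the nonconstant $x_t$-components of $\Psi_t^L$, which do not contribute to $b$.

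Next, shrink each block $i\ge1$. Rotate its rows so that the parts of order at most $L-i$ of the output coordinates are orthogonal, with squared norms $\sigma_1\ge\sigma_2\ge\cdots$. Let $\gamma_j$ be the full squared norm of coordinate $j$. Put $\sigma=\sigma_{r_0+1}$, or $\sigma=0$ if there is no such row. Delete the rows with $j>r_0$ or $\sigma_j=0$, and multiply each remaining row by $\sqrt{1-\sigma/\sigma_j}$. The result is $C_{t-1}^i$.

Shrinking reduces $b$ by $\sum_j\min(\sigma,\sigma_j)\le\sigma r_0/\alpha$. Suppose $\sigma>0$, and for $j\le r_0$ let $p_j$ be the normalized low-order part of coordinate $j$. That coordinate is a function of $h_{t-1}$, so Cauchy–Schwarz gives

$$\sigma_j\le\gamma_j\,\|\mathbb E[p_j\mid h_{t-1}]\|^2.$$

By Lemma 1, $\sum_{j\le r_0}\sigma_j/\gamma_j\le\Lambda$. Shrinking therefore reduces $a$ by at least

$$\sigma\sum_{j\le r_0}\frac{\gamma_j}{\sigma_j}\ge\frac{\sigma r_0^2}{\Lambda}.$$

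Each loss in $b$ is thus at most $\epsilon^2$ times the accompanying loss in $a$. Summing over the sweep gives

$$b_0\ge\|f^{\le L}\|^2-\epsilon^2\|f\|^2.$$

**The recurrence.** Let $\mathcal U_t^i\subseteq\mathcal F_t^i$ be the row space of $C_t^i$, and let $g$ be the projection of $f$ onto $\bigoplus_i\mathcal U_0^i$. The maps have norm at most one, so $\|g\|^2\ge b_0$. This proves the error bound.

By construction,

$$\mathcal U_{t-1}^i\subseteq\mathcal U_t^i\oplus\bigoplus_j\chi_{t,j}\,\mathcal U_t^{i-1}.$$

Substituting a value for $x_t$ therefore defines a linear map $M_t(x_t)$ from $\bigoplus_i\mathcal U_{t-1}^i$ to $\bigoplus_i\mathcal U_t^i$. Starting from $z_0=g$, these maps compute $z_T=g(x)$ in dimension at most $1+Lr_0$. The part of $M_t$ that depends on $x_t$ lowers $i$ by one, and the rest preserves $i$. So the recurrence has order $L$.

**Optimality.** Let the input be $n$ uniform signs $x_j$, followed by one uniform sign $v_S$ for each of the $N=\binom n{L-1}$ subsets $S\subseteq[n]$ of size $L-1$. Put

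$$f=N^{-1/2}\sum_Sv_S\prod_{j\in S}x_j.$$

An RNN computes $f$ with $s=n+O(L\log n)$ bits. We have $\|f\|=1$ and $\tau_L(f)=0$. Across the cut after frame $n$, the function $f$ has $N$ singular values equal to $N^{-1/2}$. A recurrence of dimension $r$ has rank at most $r$ across this cut, so its squared error is at least $1-r/N$. Hence $r\ge(1-\epsilon^2)N=\Omega(s^{L-1})$. ∎

### A.3 Proof of Theorem 3

For every $\gamma>0$, an $N\times N^{0.3}$ matrix can be multiplied by an $N^{0.3}\times N$ matrix in $O(N^{2+\gamma})$ arithmetic operations [22].

Put $k=\lceil T^{1/(5L)}\rceil$ and $N=\lfloor T/k\rfloor$. Split the window into $N$ bricks of size $k$ and a shorter remainder. Each entry of a brick's transition matrix is a linear combination of indicators that specify at most $L$ of its frames. There are $O(k^L)=O(T^{1/5})$ such indicators, which is at most $N^{0.3}$ for large $T$. Precompute the coefficient matrix, with one row for each brick position and matrix entry.

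After every $N$ frames, form the indicator vectors of the $N$ length-$k$ substrings that have just ended. Multiply them by the coefficient matrix, using $r^2$ rectangular products. This gives the transition matrix of each substring at every brick position, at an amortized cost of $O(r^2N^{1+\gamma})$ per frame. Keep these matrices for $T$ frames.

When a window ends, apply the stored matrices of its bricks in order. Fewer than $N+k$ frames remain, and we process them one at a time. This costs $O(r^2(N+k))$. Taking $\gamma=1/(30L)$ proves the bound. ∎

### A.4 Proof of Theorem 4

On a product space, let $\mathcal N_\beta f=\sum_S(1-\beta)^{|S|}f_S$. This is the mean of $f$ after each frame is resampled with probability $\beta$. The operator $\mathcal N_\beta$ is self-adjoint.

**Lemma 2.** *Let $f$ be a bounded $s$-bit RNN on independent frames. Suppose that $\|q\|\le1$, that $\|q-\mathcal N_\beta q\|\le\epsilon/2$, and that $L\ge\beta^{-1}\ln(4/\epsilon)$. Then there is a classifier $\hat y$ with values $\pm1$ and $\langle\hat y,q\rangle\ge\langle f,q\rangle-2\epsilon$. It can be taken to be an $L$-layer brick network with memory $\tilde O(sL^3/\epsilon^2)$. If all symbols have probability at least $\alpha$, it can instead be taken to be a thresholded linear ShaRNN of order $L$ and dimension $O_{L,\alpha,\epsilon}(s^{L-1})$.*

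*Proof.* Once the resampled positions and their values are fixed, the resampled version of $f$ is again an $s$-bit RNN. Let $\bar f$ be the average of $\lceil16/\epsilon^2\rceil$ independently chosen versions. By a variance calculation, some choice satisfies $\|\bar f-\mathcal N_\beta f\|\le\epsilon/4$. This $\bar f$ is a bounded RNN with $O(s/\epsilon^2)$ bits, and

$$\tau_L(\bar f)\le(1-\beta)^L+\epsilon/4\le\epsilon/2.$$

Apply Theorem 1 with $\eta=1$, or Theorem 2 followed by clipping, with error parameter $\epsilon/4$. We obtain $g$ with $|g|\le1$ and $\|g-\bar f\|\le5\epsilon/4$. Hence

$$\langle g,q\rangle\ge\langle f,\mathcal N_\beta q\rangle-3\epsilon/2\ge\langle f,q\rangle-2\epsilon.$$

For $\vartheta$ uniform on $(-1,1)$, the classifier $\operatorname{sign}(g-\vartheta)$ has mean $g$. Fix a value of $\vartheta$ that does at least as well as the mean. ∎

Write $p(x)=\mathbb E[y\mid X=x]$. A classifier $\hat y$ has accuracy $\frac12+\frac12\mathbb E[\hat y\,p(X)]$.

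**Model (a).** Put $\bar y=\mathbb E[y\mid Z]$, so that $p=\mathbb E[\bar y\mid X]$. This conditional expectation is a tensor product of one-frame operators. Each preserves constants and means, and has norm at most $\sqrt{1-\delta}$ on mean-zero functions. Thus $\|p_S\|\le(1-\delta)^{|S|/2}\|\bar y_S\|$, and

$$\|p-\mathcal N_\beta p\|\le\max_{j\ge0}\beta je^{-\delta j/2}\le\beta/\delta.$$

Apply Lemma 2 with $q=p$ and $\beta=\epsilon\delta/2$.

**Model (b).** Let $P_t$ and $O_t$ be the transition and emission matrices. Fix $Z_0$, and let every row of $P_1$ be the initial distribution. We reduce to independent frames in four steps.

*Step 1: the posterior mixes.* Given $X=x$, the signal is a Markov chain with kernels

$$\mathsf Q_t(z,z')=\frac{P_t(z,z')\,\lambda_t(z')}{\sum_{z''}P_t(z,z'')\,\lambda_t(z'')}\ \ge\ \kappa\,\frac{\lambda_t(z')}{\sum_{z''}\lambda_t(z'')}, \tag{9}$$

where $\lambda_t(z')=\Pr(X_{\ge t}=x_{\ge t}\mid Z_t=z')$. So each step can be sampled in a way that ignores the previous state with probability $\kappa$. The same calculation applies when we condition on only some of the observations. It also applies to the backward kernels, with the forward filter in place of $\lambda_t$.

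*Step 2: individual frames have little total effect.* Let $d_t(x)$ be the largest change in $p(x)$ caused by changing $x_t$. We claim that every $x$ satisfies

$$\sum_td_t(x)^2\le2\kappa^{-5}. \tag{10}$$

Work under the posterior given $x$. Let $a$ be the replacement symbol that attains $d_t(x)$. Let $\rho_t$ be $O_t(Z_t,a)/O_t(Z_t,x_t)$ divided by its mean, so that $0\le\rho_t\le\kappa^{-2}$. By Bayes' rule, the signed change in $p$ is $c_t=\operatorname{Cov}(y,\rho_t)$. By (9), $|\operatorname{Cov}(\rho_t,\rho_u)|\le\kappa^{-4}(1-\kappa)^{|t-u|}$. Hence

$$\sum_tc_t^2=\operatorname{Cov}\Big(y,\sum_tc_t\rho_t\Big)\le\Big(2\kappa^{-5}\sum_tc_t^2\Big)^{1/2},$$

which proves (10).

*Step 3: independent innovations.* Let $U_1,\dots,U_T$ be independent random tables. For each hidden state $z$, the entry $U_t(z)$ independently equals $(z',a)$ with probability $P_t(z,z')O_t(z',a)$. The rule $(Z_t,X_t)=U_t(Z_{t-1})$ generates the model.

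There are at most $1/\kappa$ hidden states. So $f(X(U))$ is an RNN on the independent frames $U_t$ with $s+\lceil\log_2(1/\kappa)\rceil$ bits, and every table has probability at least $\kappa^{2/\kappa}$. Put $q(U)=p(X(U))$.

Resample only $U_t$, and call the resulting tables and paths $U^{(t)}$ and $(Z',X')$. Change $X$ into $X'$ one frame at a time, from left to right. Just before frame $u\ge t$ is changed, the current sequence is $(X'_{<u},X_{\ge u})$. For $u>t$, a change is needed only on the event $E_u=\{Z_{u-1}\ne Z'_{u-1}\}$. Let $E_t$ be the certain event.

From step $t$ until they meet, the two paths use independent table entries, and afterwards they agree. Given the primed path, they therefore meet with probability at least $\kappa$ at each step. This gives $\Pr(E_u\mid X'_{<u})\le(1-\kappa)^{u-t}$.

Given both paths before time $u$, the law of $X_{\ge u}$ depends only on $Z_{u-1}$. These laws, for different values of $Z_{u-1}$, are pointwise within a factor $1/\kappa$ of each other. Since $X'$ has the same law as $X$, it follows that

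$$\Pr\big(E_u,\ (X'_{<u},X_{\ge u})=x\big)\le\kappa^{-1}(1-\kappa)^{u-t}\Pr(X=x).$$

The triangle inequality now gives

$$\|q(U)-q(U^{(t)})\|\le\kappa^{-1/2}\sum_{u\ge t}(1-\kappa)^{(u-t)/2}\,\|d_u(X)\|.$$

Square and sum over $t$. Young's convolution inequality, the bound $\sum_{j\ge0}(1-\kappa)^{j/2}\le2/\kappa$, and (10) yield

$$\sum_S|S|\,\|q_S\|^2=\frac12\sum_t\|q(U)-q(U^{(t)})\|^2\le4\kappa^{-8}.$$

Since $(1-(1-\beta)^j)^2\le\beta j$, we get $\|q-\mathcal N_\beta q\|^2\le4\beta\kappa^{-8}$. Lemma 2 with $\beta=\epsilon^2\kappa^8/16$ gives a classifier $\hat y(U)$ such that

$$\mathbb E[\hat y(U)\,p(X)]\ge\mathbb E[f(X)\,p(X)]-2\epsilon. \tag{11}$$

*Step 4: the front end.* The classifier does not observe $U$. However, suppose that $\tilde U$ is drawn with fresh randomness from the law of $U$ given $X$. Then $\mathbb E[\hat y(\tilde U)\,y]$ equals the left side of (11). It remains to approximate this draw locally.

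Put $D=\lceil\kappa^{-1}\ln(2T/\epsilon)\rceil$. Let $\mathsf Q_t^D(z,\cdot)$ be the law of $Z_t$ given $Z_{t-1}=z$ and the observations from $t$ to $\min(t+D,T)$. It equals $\mathsf Q_t(z,\cdot)$ if $t+D\ge T$. Otherwise, both are mixtures of the laws obtained by also conditioning on $Z_{t+D}$. By the backward form of Step 1, they are within total variation distance $(1-\kappa)^D$.

Sample the steps $\mathsf Q_t^D$ with independent coins, so that each ignores the previous state with probability $\kappa$. Define $\tilde Z_t$ by running only the last $D$ steps from a fixed state, or by starting at $Z_0$ if $t\le D$. Except with probability $T(1-\kappa)^D$, these values all agree with the full run.

Set $\tilde U_t(\tilde Z_{t-1})=(\tilde Z_t,x_t)$, and draw the other entries from their original distributions. For every $x$, the law of $\tilde U$ is then within total variation distance $2T(1-\kappa)^D\le\epsilon$ of the law of $U$ given $X=x$. Each $\tilde U_t$ depends only on the coins and on frames within distance $D$ of $t$.

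The total loss in accuracy is at most $2\epsilon$ on average over the coins, and hence for some fixed choice of them. Replacing $\epsilon$ by $\epsilon/2$ proves the statement about brick networks.

**Sliding windows.** In the stationary case, use the linear ShaRNN from Lemma 2, and attach fresh coins to each position of the stream. For $D+2\le t\le T-D$, the table $\tilde U_t$ depends only on its position in the stream and is shared by all such windows.

Run the algorithm of Theorem 3 on these shared tables, which are available with delay $D$. Process the bricks that meet the two boundary regions of each window frame by frame. This adds $O(r^2(D+k))+D^{O(1)}$ operations per window, where $r=O(s^{L-1})$. This is within the stated bound. ∎

### A.5 Proof of Theorem 5

Let $x_1,\dots,x_L$ be uniform maps $[n]\to[n]$, and let $x_{L+1}$ be a uniform map $[n]\to\{\pm1\}$. Put $h_0=1$, $h_t=x_t(h_{t-1})$ and $f=h_{L+1}$.

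View each position as a player. In round $\ell$, all players simultaneously announce their terms for layer $\ell$, and player $\ell$ also announces $h_\ell$. Apart from that pointer, each player announces at most $C$ bits in total. Let $\mathcal T_\ell$ be the transcript after $\ell$ rounds. The frames remain independent given $\mathcal T_\ell$, and $\mathcal T_L$ determines $g$.

Let $\Delta_\ell$ be the expected total variation distance between the law of $h_{\ell+1}$ given $\mathcal T_\ell$ and the uniform law. Then $\Delta_0=0$.

For $\ell\ge1$, let $\Gamma$ consist of $\mathcal T_{\ell-1}$ and the round-$\ell$ message of player $\ell+1$. Once the other frames are fixed, $\Gamma$ is determined by at most $C$ bits from that player. So it carries at most $C$ bits of information about $x_{\ell+1}$. Let $v_j(\Gamma)$ be the distance from uniform of the law of $x_{\ell+1}(j)$ given $\Gamma$. The entries of $x_{\ell+1}$ are independent, so Pinsker's inequality gives

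$$\frac1n\sum_j\mathbb E\,v_j(\Gamma)\le\sqrt{C/n}.$$

By conditional independence, $x_{\ell+1}$ has the same law given $\mathcal T_\ell$ as given $\Gamma$. Similarly, $h_\ell$ has the same law given $\Gamma$ as given $\mathcal T_{\ell-1}$. Hence

$$\Delta_\ell=\mathbb E\,v_{h_\ell}(\Gamma)\le\Delta_{\ell-1}+\sqrt{C/n}.$$

It follows that $\mathbb E\,|\mathbb E[f\mid\mathcal T_L]|=2\Delta_L\le2L\sqrt{C/n}$. Since $\|f-g\|^2\ge1-\|\mathbb E[f\mid\mathcal T_L]\|^2$, this proves part 1.

For part 2, the posterior mean of the label is $\mathcal N_\delta f$, and $\langle f,\mathcal N_\delta f\rangle\ge(1-\delta)^{L+1}$. This gives the accuracy of $f$.

If one of the first $L$ frames is resampled, the two pointer paths meet again with probability at most $L/n$. If they do not meet, or if the last frame is resampled, the two outputs are uncorrelated. Averaging $f$ over any nonempty set of frames therefore leaves a function of norm at most $\sqrt{L/n}$. Thus

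$$\|\mathcal N_\delta f-(1-\delta)^{L+1}f\|\le\sqrt{L/n}.$$

For $|g|\le1$, we conclude that

$$\langle g,\mathcal N_\delta f\rangle\le2L\sqrt{C/n}+\sqrt{L/n}\le3L\sqrt{C/n},$$

which gives the accuracy bound for $g$. ∎
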